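\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\ide}{I}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Diffusion Sampling from a Noisy Reference: a Sharp Threshold\\ and a Universal Error Law for Smooth Speaker Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A diffusion model is often conditioned on a reference that is noised to the same level as the sample being generated. This is done in one-shot voice conversion, and it is the replacement method of inpainting. The resulting sampler is known to be biased. We study its output for exact scores in continuous time. For every compactly supported distribution in which the output is an $L$-Lipschitz function of the reference, the sampler is exact if $L<1$. For every $L>1$ it can fail, with a probability that we find in closed form. We then consider copying an unseen voice from $m$ reference frames into $n$ generated frames. Frames are i.i.d.\ given the speaker, and speakers form a smooth finite-dimensional family identified by the mean frame. If $m>n$, the speaker mismatch between output and reference is asymptotically normal, with exactly $(m+n)/(m-n)$ times the covariance it has for two real utterances, whatever the family. Classifier-free guidance with weight $1+n/m$, switched on after the highest noise levels, removes this factor. If the mean frame is affine in the speaker, we cover all length ratios: without guidance the mismatch is of order $n^{-1/2}$ if and only if $m>n$, and the weight $1+n/m$ always restores its correct limit law.
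\end{abstract}

\section{Introduction}
\label{sec:intro}

One-shot voice conversion (VC) asks a model to speak in a voice it has heard only once. A Diffusion Probabilistic Model (DPM) solving this task has to be informed about the reference utterance at every step of the reverse diffusion. It can be shown the clean reference, or the reference corrupted to the current noise level. \citet{DiffVC} compared three conditioning inputs for their VC model and selected the one that adds this noisy reference to a speaker embedding. Under the name of the replacement method, the same device is a standard way to inpaint images, extend videos and scaffold proteins \citep{Song,RePaint,Video,Trippe}.

A perfect network with a clean reference samples the true conditional law. With a noisy reference it does not, even though the reference becomes clean by the end of sampling. The reason is that the network weighs two sources of evidence about the speaker, the reference and the partly generated output, and the second only repeats the network's own earlier guesses. What matters in practice is whether such early mistakes survive in the output, how large they are, and how to remove them. For instance, \citet{DiffVC} observe that their solver is exact when the conditioning determines the data. It is not clear that any sampler keeps this property once the conditioning is noised.

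We answer these questions for exact scores in continuous time. Our first result holds for any compactly supported data. If the output is a contraction of the reference, the sampler recovers it exactly. The Lipschitz constant $1$ is a sharp threshold. For example, suppose there are $M$ equally likely speakers whose frames are Gaussian around distinct means, and the reference has $m$ frames while the output has $n>m$. Then the probability of producing the right speaker does not tend to one for long utterances. It tends to $M^{-(n-m)/(n+m)}$.

Our main result concerns unseen speakers, modelled by a smooth finite-dimensional family with i.i.d.\ frames that is identified by its mean frame. For $m>n$ we prove a central limit theorem for the speaker mismatch between output and reference. Its covariance exceeds that of real speech by the factor $(m+n)/(m-n)$, which does not depend on the frame distribution, the dimension or the speaker prior. Classifier-free guidance \citep{CFG} with weight $1+n/m$, applied below the highest noise levels, brings the factor to exactly one without re-training. So guidance here corrects a bias, and its weight is given by a formula. When the mean frame is affine in the speaker, the same weight works for every length ratio, and without it the sampler loses the rate $n^{-1/2}$ as soon as $m\le n$.

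Section \ref{sec:model} defines the sampler and the speaker model and reviews earlier work. Section \ref{sec:results} states the two theorems, Section \ref{sec:examples} works out examples, and Section \ref{sec:outro} concludes. The proofs are in the appendices.

\section{Diffusion model with a noisy reference}
\label{sec:model}

\subsection{Sampler}

Let $X$ be the object to generate and $Y$ the reference. Both undergo the forward diffusion $X_t=\gamma_tX+\sqrt{1-\gamma_t^2}\,\xi$, with independent noises. A network that is given $Y_t$ and trained till optimality outputs $\nabla_x\log p_t(x\,|\,Y_t)$. At inference we draw one forward trajectory of the given reference $y_0$ and solve the reverse Stochastic Differential Equation (SDE) with this score.

We use the signal-to-noise ratio $\rho=\gamma_t^2/(1-\gamma_t^2)$ as time, and the rescaled states $U_\rho=\rho X_t/\gamma_t$ and $V_\rho=\rho Y_t/\gamma_t$ \citep{Eldan,Montanari}. Then $U_\rho$ is $\rho X$ plus a Wiener process, and likewise for $V_\rho$. By Tweedie's formula the sampler becomes
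\begin{equation}
\label{eq:sampler}
d\hat U_\rho=x^*_\rho\,d\rho+dW_\rho,\qquad V_\rho=\rho y_0+B_\rho,\qquad \hat U_0=0,
\end{equation}
where $W$ and $B$ are independent Wiener processes. Here $z^*_\rho=(x^*_\rho,y^*_\rho)$ is the mean of the posterior
\begin{equation}
\label{eq:posterior}
\pi_\rho(dz)\propto\exp\Big(\langle \hat U_\rho,x\rangle+\langle V_\rho,y\rangle-\frac{\rho}{2}|z|^2\Big)P(dz),\qquad z=(x,y),
\end{equation}
and $P$ is the law of $(X,Y)$. The current output is $\bar x_\rho=\hat U_\rho/\rho$. Starting at $\rho=0$ means that we neglect the error in the terminal distribution. Neither the noise schedule nor a known shift of the prior mean, such as an ``average voice'', affects (\ref{eq:sampler}).

Guidance with weight $w\ge1$ replaces the score by $w\nabla\log p_t(x\,|\,Y_t)+(1-w)\nabla\log p_t(x)$. The drift $x^*_\rho$ is replaced by the same combination of the two posterior means. The weight $w=1$ means no guidance.

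\subsection{Speaker model}
\label{subsec:speakers}

A speaker is a parameter $\theta\in\Theta\subset\R^k$ with prior $\Pi$. Given $\theta$, the $n$ frames of $X$ and the $m$ frames of $Y$ are i.i.d.\ vectors in $\R^d$. We assume the following.
\begin{itemize}
\item[(A1)] $\Theta$ is compact and convex with non-empty interior, and $\Pi$ has a positive Lipschitz density on $\Theta$.
\item[(A2)] A frame equals $Z+\sigma\xi$, where $\sigma>0$, $\xi\sim\N(0,\ide)$ is independent of $Z$, and $Z=g(\theta,\zeta)$. The latent variable $\zeta$ has density $f_\theta$ with respect to a fixed probability measure. The functions $g$ and $\log f_\theta$ are smooth in $\theta$ near $\Theta$. They and each of their $\theta$-derivatives are bounded uniformly in $(\theta,\zeta)$.
\item[(A3)] The mean frame $\mu(\theta)=\E_\theta Z$ is injective on $\Theta$, and its Jacobian has rank $k$ everywhere.
\end{itemize}
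Assumption (A2) allows, for example, mixtures of Gaussians with covariance $\sigma^2\ide$ whose weights and means depend on the speaker. Known content can be included when the two utterances have the same phoneme proportions, by treating a block of fixed phonetic composition as one frame.

We absorb $\sigma\xi$ into the diffusion noise. Time is then $\rho=(\sigma^2+\gamma_t^{-2}-1)^{-1}$ and ends at $\Gamma=\sigma^{-2}$. The reference trajectories are $V^j_\rho=\rho Z^j+B^j_\rho$, the drift of the $i$-th generated frame is the (guided) posterior mean of its $Z$, and the output is $\hat X=(\hat U^i_\Gamma/\Gamma)_{i\le n}$.

The speaker of an utterance is measured by a maximum likelihood estimate $\hat\theta(\cdot)$, which plays the role of an ideal speaker embedding. Let $F$ be the Fisher information of one frame at the true speaker $\theta_0$, an interior point of $\Theta$. For two real utterances of this speaker, classical theory \citep{vdV} gives
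\begin{equation}
\label{eq:real}
\sqrt{\tfrac{nm}{n+m}}\,\big(\hat\theta(X)-\hat\theta(Y)\big)\Rightarrow\N(0,F^{-1}).
\end{equation}
This is the law that a calibrated converter should reproduce.

\subsection{Related work}

\citet{Song} proposed the noisy-reference score as an approximation to the conditional one. \citet{Batzolis} showed that the score error vanishes as the reference is diffused more and more slowly, and \citet{Chen} quantified a related approximation for Gaussian data. \citet{Trippe} showed that replacement has an irreducible error and corrected it with a particle filter. \citet{Video} found it to give incoherent videos and added a guidance term. \citet{Rout} analysed inpainting with resampling for data on a linear subspace. \citet{Aghapour} bounded the Kullback--Leibler error of a projection sampler by a conditional mutual information. In-context generation from clean examples was studied by \citet{Fu}, and disentanglement in diffusion models by \citet{Wang}. To our knowledge, none of these works gives a threshold for exactness on nonlinear data or a limit law for the output error.

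Two ideas that we use come from elsewhere. Restricting guidance to a range of noise levels is due to \citet{Interval}. A variance factor $1/(2q-1)$ with a transition at $q=1/2$ is familiar from urn models and stochastic approximation \citep{Freedman,Fabian}. We show that the nonlinear sampler, whose dimension grows with $n$, reduces to such a recursion, and that $q$ is the same for all the speaker families considered.

\section{Output of the noisy-reference sampler}
\label{sec:results}

\subsection{Arbitrary data}

Let $K$ be the support of $P$, and let $K_y=\{x:(x,y)\in K\}$ be the set of outputs compatible with the reference $y$.

\begin{theorem}
\label{th:general}
Let $K$ be compact and $K_{y_0}\neq\emptyset$. Consider the sampler (\ref{eq:sampler}) without guidance.
\begin{enumerate}
\item[(i)] Suppose that $\dist(x,K_{y_0})\le L|y-y_0|$ for all $(x,y)\in K$, where $L<1$. Then
\begin{equation}
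\label{eq:consistent}
\E\big[\dist^2(\bar x_\rho,K_{y_0})+\dist^2(x^*_\rho,K_{y_0})\big]\to0\qquad\text{as }\rho\to\infty.
\end{equation}
In particular, if $X=f(Y)$ with $f$ $L$-Lipschitz, the output converges to $f(y_0)$ in $L_2$. If, for some $c,k>0$, every ball of radius $\delta\le1$ centred in $K$ has mass at least $c\delta^k$, then (\ref{eq:consistent}) is $O(\rho^{-\lambda/2})$ with $\lambda=\big(\frac{1-L^2}{1+L^2}\big)^2$.
\item[(ii)] Suppose that $Y$ takes finitely many values and $X=LY$ for some $L>0$. Then
\begin{equation}
\label{eq:lock}
\Pr(\bar x_\rho\to Ly_0)=P(Y=y_0)^{\max(\beta,0)},\qquad\beta=\frac{L^2-1}{L^2+1}.
\end{equation}
Almost surely on the complementary event, for all large $\rho$ some other value of $X$ is closer to $\bar x_\rho$ than $Ly_0$ is.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:general}. Part \textit{(i)} needs no density, convexity or separation of modes. Its proof uses a free energy whose decay forces the posterior to concentrate near the current output. By part \textit{(ii)}, for each $L>1$ the probability of success can be arbitrarily small for every value of the reference, so the threshold is sharp. We do not decide the case $L=1$ for general $P$. When $K_{y_0}$ has more than one point, part \textit{(i)} shows that the output is compatible with the reference but does not identify its law.

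The theorem can be applied conditionally on clean side information, such as a speaker embedding. It also covers the multi-speed diffusion of \citet{Batzolis}, since multiplying the signal-to-noise ratio of the reference by $s^2$ is the same as replacing $Y$ by $sY$. Hence any $L$-Lipschitz dependence is recovered exactly at a finite speed ratio $s>L$.

\subsection{Unseen speakers}

For the model of Section \ref{subsec:speakers} put
\begin{equation}
p=\frac{m}{n+m},\qquad q=wp.
\end{equation}

\begin{theorem}
\label{th:main}
Assume (A1)--(A3). Let the reference be spoken by $\theta_0\in\operatorname{int}\Theta$, and let $n\to\infty$ with $m/n$ and $w\ge1$ fixed. Suppose that one of the following holds:
\begin{itemize}
\item[(a)] $\mu$ is affine, and the weight $w$ is used throughout;
\item[(b)] $m>n$, and the weight is $1$ for $\rho<n^{\kappa-1}$ and $w$ afterwards, where $0<\kappa\le1/6$ and $(1-\kappa)\min(q,1)>1/2$.
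\end{itemize}
Then:
\begin{enumerate}
\item[(i)] If $q>1/2$, which always holds in case (b), then
\begin{equation}
\label{eq:clt}
\sqrt{\tfrac{nm}{n+m}}\,\big(\hat\theta(\hat X)-\hat\theta(Y)\big)\Rightarrow\N\Big(0,\frac{F^{-1}}{2q-1}\Big).
\end{equation}
\item[(ii)] If $q\le1/2$, then $\sqrt n\,|\hat\theta(\hat X)-\hat\theta(Y)|\to\infty$ in probability. For every $\varepsilon>0$, we have $|\hat\theta(\hat X)-\hat\theta(Y)|\le n^{-q+\varepsilon}$ with probability tending to one.
\end{enumerate}
\end{theorem}

The proof occupies Appendices \ref{app:regularity}--\ref{app:main}. For $w=1$, case (b) is simply the unguided sampler with $m>n$, and the factor in (\ref{eq:clt}) is
\[
\frac1{2p-1}=\frac{m+n}{m-n}.
\]
So the bias does not fade as the utterances get longer. The weight
\begin{equation}
\label{eq:weight}
w^*=1+\frac nm
\end{equation}
gives $q=1$, and (\ref{eq:clt}) becomes the law (\ref{eq:real}) of real speech. It is the only weight that does so. A larger one makes the output closer to the reference than a real utterance of the same speaker would be.

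The theorem also bounds the error of the whole output from below. Let $\theta_0\sim\Pi$, so that an exact conditional sampler would make $(\hat X,Y)$ a pair of real utterances. Multiply the statistic in (\ref{eq:clt}) by the square root of the Fisher information at $\hat\theta(Y)$, and test whether it lies in a ball. This shows that the total variation distance between the laws of $(\hat X,Y)$ and $(X,Y)$ has lower limit at least $\TV\big(\N(0,\ide_k),\N(0,\ide_k/(2q-1))\big)$ in part \textit{(i)}, and tends to one in part \textit{(ii)}. For $w=w^*$ the theorem calibrates the speaker estimate. It does not assert that the whole output is exact.

The proof has two phases. At the highest noise levels only the mean frame matters. Without guidance, the sampler there is close to (\ref{eq:sampler}) for the pair $(\mu(\theta),\sqrt{m/n}\,\mu(\theta))$, which satisfies Theorem \ref{th:general}\textit{(i)} when $m>n$. In case (a) we use convexity instead. This brings the sampler near the true speaker. Afterwards the difference $D$ between the speaker estimates from the two noisy utterances approximately follows
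\[
dD=-qF_\rho^{-1}F_\rho'D\,d\rho+\text{noise with covariance }\Big(\frac1n+\frac1m\Big)F_\rho^{-1}F_\rho'F_\rho^{-1}d\rho,
\]
where $F_\rho$ is the Fisher information of a noisy frame. The covariance $(\frac1n+\frac1m)F_\rho^{-1}/(2q-1)$ solves the resulting matrix equation for any curve $F_\rho$. This is why the factor is universal.

\section{Examples}
\label{sec:examples}

\subsection{A finite set of speakers}

Let frames be $\theta+\sigma\xi$ with $\theta$ drawn from a finite subset of $\R^d$, and let $w=1$. In time $m\rho$, the sums $\sqrt{m/n}\sum_i\hat U^i$ and $\sum_jV^j$ follow (\ref{eq:sampler}) for the pair $(L\theta,\theta)$ with $L^2=n/m$. Let $n\to\infty$ with $m/n$ fixed. By Theorem \ref{th:general}\textit{(ii)}, the probability that $\theta_0$ is the speaker nearest to the average output frame tends to $1$ if $m\ge n$, and to
\[
\Pi(\theta_0)^{(n-m)/(n+m)}\qquad\text{if }m<n.
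\]
With $1000$ equally likely speakers and a reference half as long as the output, the limit is $10\%$.

\subsection{Gaussian speakers}

Let frames be $\theta+\sigma\xi$ with a flat prior on $\R^d$. This improper prior is outside (A1), but everything is explicit. Write $\bar x=\sum_i\hat U^i/(n\rho)$ and $\bar y=\sum_jV^j/(m\rho)$. Every frame has drift $\bar x+q(\bar y-\bar x)$. If $\bar x=\bar y$ at a starting time $\rho_0$, each coordinate of $\bar x_\Gamma-\bar y_\Gamma$ has variance
\[
\sigma^2\Big(\frac1n+\frac1m\Big)\int_{\rho_0/\Gamma}^1r^{2q-2}dr .
\]
For $\rho_0=1/n$ this has order $1/n$, $(\log n)/n$ and $n^{-2q}$ when $q>1/2$, $q=1/2$ and $q<1/2$ respectively.

For $w=w^*$ and $\rho_0=0$ the drift is $\bar y$, so $\hat X^i=\Gamma^{-1}\int_0^\Gamma\bar y_\rho\,d\rho+W^i_\Gamma/\Gamma$. Given the clean reference, the first term is $\N(\bar y_\Gamma,\sigma^2\ide/m)$, and the second terms are independent $\N(0,\sigma^2\ide)$ vectors. This is the Bayesian predictive law. In this model the guided sampler is therefore exact for the whole output, for all $n$ and $m$.

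Table \ref{tab:values} evaluates the formulas of Theorem \ref{th:main}.

\begin{table}[h]
\caption{Covariance inflation without guidance and the weight that removes it. The columns with $m\le n$ assume an affine mean frame.}
\label{tab:values}
\begin{center}
\begin{tabular}{|c|c|c|c|c|c|c|}
\hline
$m/n$ & $0.5$ & $1$ & $1.25$ & $2$ & $5$ & $10$\\ \hline
Inflation for $w=1$ & $\infty$ & $\infty$ & $9$ & $3$ & $1.5$ & $1.22$\\ \hline
Weight $w^*$ & $3$ & $2$ & $1.8$ & $1.5$ & $1.2$ & $1.1$\\ \hline
\end{tabular}
\end{center}
\end{table}

\section{Conclusion}
\label{sec:outro}

A noisy reference has to outweigh the sample being generated. For compactly supported data this requirement is a contraction condition. For smooth speaker families it is a comparison of lengths, with an explicit error law and an explicit correction. All results are for exact scores, continuous time and a single forward trajectory of the reference. Theorem \ref{th:main} does not cover non-affine mean frames with $m\le n$, or a clean embedding computed from the same reference, which the model of \citet{DiffVC} also receives. Extending it to these cases and to dependent frames remains open.

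\appendix

\section{Proof of Theorem \ref{th:general}}
\label{app:general}

Let $S=(\hat U,V)$ and $N=(W,B)$, let $r$ be their dimension, and put $\bar z=(\bar x,\bar y)=S/\rho$. Then $dS=(x^*,y_0)\,d\rho+dN$. The function $G(\rho,s)=\log\int e^{\langle s,z\rangle-\rho|z|^2/2}P(dz)$ satisfies $\partial_\rho G+\frac12\Delta G=-\frac12|\nabla G|^2$, and $\nabla G(\rho,S)=z^*$. So It\^o's formula gives
\begin{equation}
\label{eq:G}
dG(\rho,S)=\langle z^*,dS\rangle-\tfrac12|z^*|^2d\rho .
\end{equation}
Define the free energy
\[
\Phi=-\frac1\rho\log\int e^{-\rho|z-\bar z|^2/2}P(dz),
\]
and put
\[
A_x^2=\int|x-\bar x|^2d\pi_\rho,\qquad A_y^2=\int|y-\bar y|^2d\pi_\rho,\qquad H=\frac{\KL(\pi_\rho\|P)}{\rho},\qquad\eta=|\bar y-y_0|.
\]
By the definition of $\pi_\rho$, we have $\Phi=\frac12(A_x^2+A_y^2)+H$. Since $K$ is compact, all moments of $\bar z$, $A_x$ and $A_y$ are bounded for $\rho\ge1$. Also $\E\eta^2\le r/\rho$.

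\begin{lemma}
\label{lm:energy}
For $\rho\ge1$,
\[
\rho\,\frac{d}{d\rho}\E\Phi\le-\E\Big[\frac12A_x^2+H\Big]+C\rho^{-1/2}.
\]
\end{lemma}

\begin{proof}
We have $\rho\Phi=|S|^2/(2\rho)-G$. By (\ref{eq:G}),
\[
d(\rho\Phi)=\langle\bar z-z^*,dS-z^*d\rho\rangle-\tfrac12|\bar z-z^*|^2d\rho+\frac{r}{2\rho}d\rho .
\]
Substitute $dS-z^*d\rho=(0,y_0-y^*)d\rho+dN$ and subtract $\Phi\,d\rho$. The drift of $\rho\,d\Phi$ is
\[
-\tfrac12|\bar x-x^*|^2-\tfrac12\big(A_y^2-|\bar y-y^*|^2\big)-\tfrac12A_x^2-H+\langle\bar y-y^*,y_0-\bar y\rangle+\frac r{2\rho}.
\]
The first two terms are non-positive, and the inner product is at most $A_y\eta$. The martingale part is square integrable on bounded intervals, so we can take expectations.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:general}]
\textit{(i)} For every $(x,y)\in K$ we have $\dist(\bar x,K_{y_0})\le|x-\bar x|+L|y-\bar y|+\eta$. Averaging over $\pi_\rho$ gives
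\begin{equation}
\label{eq:dist}
\dist(\bar x,K_{y_0})\le A_x+LA_y+\eta,\qquad\dist(\bar z,K)\le A_x+LA_y+2\eta .
\end{equation}
Let $P_\delta$ be the infimum of the masses of $\delta$-balls centred in $K$. It is positive by compactness. Restricting the integral in $\Phi$ to the ball around a point of $K$ nearest to $\bar z$ yields
\[
2\Phi\le(\dist(\bar z,K)+\delta)^2+2\rho^{-1}\log(1/P_\delta).
\]
Hence $2\Phi\le(A_x+LA_y)^2+R$ for a random variable $R\ge0$ with $\E R\le C\omega(\rho)$, where
\[
\omega(\rho)=\rho^{-1/2}+\inf_{0<\delta\le1}\big(\delta+\rho^{-1}\log(1/P_\delta)\big)\to0 .
\]
Since $2\Phi\ge A_x^2+A_y^2$, we get
\[
(1-L^2)A_y^2\le2LA_xA_y+R\le\frac{1-L^2}2A_y^2+\frac{2L^2}{1-L^2}A_x^2+R.
\]
Therefore $A_x^2+A_y^2\le A_x^2/\lambda+2R/(1-L^2)$, and so $\lambda\Phi\le\frac12A_x^2+H+R$. Lemma \ref{lm:energy} now gives $\rho\frac d{d\rho}\E\Phi\le-\lambda\E\Phi+C\omega$, whence
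\[
\E\Phi\le C\rho^{-\lambda}\Big(1+\int_1^\rho s^{\lambda-1}\omega(s)\,ds\Big)\to0 .
\]
If $P_\delta\ge c\delta^k$, then $\omega(s)\le Cs^{-1/2}\le Cs^{-\lambda/2}$, so $\E\Phi\le C\rho^{-\lambda/2}$. The claim follows from (\ref{eq:dist}), together with $|x^*-\bar x|\le A_x$ and $A_x^2+A_y^2\le2\Phi$.

\textit{(ii)} Let $z_0=(Ly_0,y_0)$ and $\chi_\rho=\pi_\rho(\{z_0\})$, so that $\chi_0=P(Y=y_0)$. By (\ref{eq:posterior}) and (\ref{eq:G}),
\[
d\log\chi=\tfrac12\big(|y_0-y^*|^2-|Ly_0-x^*|^2\big)d\rho+dM,\qquad dM=\langle z_0-z^*,dN\rangle .
\]
Since $x^*=Ly^*$, we have $d\langle M\rangle=(1+L^2)|y_0-y^*|^2d\rho$, and thus
\[
\log\chi=\log\chi_0+M-\tfrac\beta2\langle M\rangle .
\]

On $\{\langle M\rangle_\infty<\infty\}$ we have $\int_0^\infty|x^*-Ly_0|^2d\rho<\infty$, so $\bar x\to Ly_0$. Then $\bar z\to z_0$, and $\chi\to1$ because $K$ is finite. If $\beta\le0$, the bound $\chi\le1$ shows that $M$ is bounded above, so this event has probability one.

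If $\beta>0$, then $\chi\to0$ on $\{\langle M\rangle_\infty=\infty\}$. Moreover, $\chi^\beta=\chi_0^\beta\exp(\beta M-\beta^2\langle M\rangle/2)$ is a bounded martingale. Hence $\Pr(\chi\to1)=\chi_0^\beta$. Finally, suppose that $Ly_0$ is a value of $X$ nearest to $\bar x$ along a sequence of times tending to infinity. For every other atom $z=(Ly,y)$ we then have $|\bar z-z|^2-|\bar z-z_0|^2\ge|y-y_0|^2-o(1)$. So $\chi\to1$ along this sequence, which is impossible on $\{\chi\to0\}$.
\end{proof}

\section{Regularity and concentration in the speaker model}
\label{app:regularity}

From now on $\tau=n\rho$, $T=n^\kappa$ and $\rho_1=T/n$, with $0<\kappa\le1/6$. In case (a) of Theorem \ref{th:main}, $\kappa$ is a parameter of the proof only. Constants may depend on the model, $\theta_0$, $m/n$, $w$ and $\kappa$. The letter $\ell$ stands for a fixed power of $\log n$, which may change from line to line, and $n$ is large. ``With high probability'' means with probability tending to one.

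Put $h=\theta-\theta_0$ and
\[
\varphi_\theta(\rho,u)=\log\E_\theta e^{\langle u,Z\rangle-\rho|Z|^2/2},\qquad a_\theta=\nabla_u\varphi_\theta .
\]
The subscript $0$ on $\varphi$ and $a$ means $\theta=\theta_0$, and a dot denotes the $\theta$-derivative at $\theta_0$. Every derivative of $\varphi$ in $(\theta,\rho,u)$ is a finite sum of joint posterior cumulants of derivatives of $\langle u,g\rangle-\rho|g|^2/2+\log f_\theta$. By (A2) it is bounded by a polynomial in $|u|$, uniformly in $\theta\in\Theta$ and $\rho\le\Gamma$. Derivatives in $(\rho,u)$ alone are bounded.

The log-likelihood ratios of the two noisy utterances are
\[
\Lambda^X(\theta)=\sum_{i\le n}(\varphi_\theta-\varphi_0)(\rho,\hat U^i_\rho),\qquad\Lambda^Y(\theta)=\sum_{j\le m}(\varphi_\theta-\varphi_0)(\rho,V^j_\rho).
\]
At $\rho=\Gamma$ their maximizers are $\hat\theta(\hat X)$ and $\hat\theta(Y)$. The two posteriors are $\pi^0\propto e^{\Lambda^X}\Pi$ and $\pi^1\propto e^{\Lambda^X+\Lambda^Y}\Pi$, and the sampler is
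\begin{equation}
\label{eq:frames}
d\hat U^i=b^id\rho+dW^i,\qquad b^i=\int a_\theta(\rho,\hat U^i)\,\big(w\pi^1+(1-w)\pi^0\big)(d\theta).
\end{equation}
In case (b), $w$ is replaced by $1$ for $\rho<\rho_1$. The drifts are bounded. We use the filtration $\mathcal G_\rho$ generated by the entire reference trajectories and by the $W^i$ up to time $\rho$.

As in (\ref{eq:G}), for a process $u$ with unit diffusion matrix,
\begin{equation}
\label{eq:ito}
d(\varphi_\theta-\varphi_0)(\rho,u)=\langle a_\theta-a_0,du-a_0d\rho\rangle-\tfrac12|a_\theta-a_0|^2d\rho,\qquad d\dot\varphi(\rho,u)=\dot a^\top(du-a_0d\rho).
\end{equation}
Let $U^i$ solve $dU^i=a_0(\rho,U^i)d\rho+dW^i$ with $U^i_0=0$ and the same $W^i$ as in (\ref{eq:frames}). By the innovations representation, the $U^i$ are i.i.d.\ with the same law as the $V^j$. Define
\[
J_\rho=\E\,\dot a^\top\dot a(\rho,U^1_\rho),\qquad F_\rho=\int_0^\rho J_sds,\qquad\psi_\rho(\theta)=\frac12\int_0^\rho\E|a_\theta-a_0|^2(s,U^1_s)\,ds .
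\]
By (\ref{eq:ito}), $\dot\varphi(\rho,U^1_\rho)$ is a centred martingale with covariance $F_\rho$. In particular $F_\Gamma=F$.

\begin{lemma}
\label{lm:regular}
For some $c'>0$ and all $0<\rho\le\Gamma$,
\[
c'\rho\ide\preceq F_\rho\preceq C\rho\ide,\qquad c'\rho|h|^2\le\psi_\rho(\theta)\le C\rho|h|^2,\qquad\nabla\psi_\rho(\theta)=F_\rho h+O(\rho|h|^2).
\]
Let $Q_\rho$ solve $Q_\rho'=qQ_\rho F_\rho^{-1}J_\rho$ with $Q_\Gamma=\ide$, and put $\Omega_\rho=Q_\rho F_\rho^{-1}J_\rho F_\rho^{-1}Q_\rho^\top$. Then $\|Q_\rho\|\le C\rho^q$ and $\|Q_\rho^{-1}\|\le C\rho^{-q}$. Moreover, $\Omega_\rho\succeq c'\rho^{2q-2}\ide$ for small $\rho$, and
\begin{equation}
\label{eq:universal}
(Q_\rho F_\rho^{-1}Q_\rho^\top)'=(2q-1)\Omega_\rho .
\end{equation}
\end{lemma}

\begin{proof}
We have $a_\theta(0,0)=\mu(\theta)$, and every moment norm of $U^1_\rho$ is $O(\sqrt\rho)$. So $J_\rho=\dot\mu^\top\dot\mu+O(\sqrt\rho)$, and $a_\theta-a_0$ differs from $\mu(\theta)-\mu(\theta_0)$ by $O(\sqrt\rho\,|h|)$ in $L_2$. By (A3) and compactness, $|\mu(\theta)-\mu(\theta_0)|\ge c'|h|$. This gives the lower bounds on $F_\rho$ and $\psi_\rho$ for small $\rho$, and both are non-decreasing in $\rho$. The upper bounds and the expansion of $\nabla\psi_\rho$ follow from the bounds on the derivatives of $a_\theta$.

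Next, $F_\rho^{-1}J_\rho=\rho^{-1}\ide+O(\rho^{-1/2})$. So $\rho^{-q}Q_\rho$ solves a linear equation with an integrable coefficient, and it is bounded together with its inverse. The bound on $\Omega_\rho$ follows, and (\ref{eq:universal}) is the product rule.
\end{proof}

We measure the deviation of the sampler from the true speaker by
\[
\delta_\rho=\frac1\rho\int_0^\rho\max_i|b^i_s-a_0(s,\hat U^i_s)|\,ds,\qquad e_\rho=\delta_\rho+\tau^{-1/2}.
\]
Since $a_0$ is Lipschitz in $u$, Gr\"onwall's inequality gives
\begin{equation}
\label{eq:coupling}
\max_i|\hat U^i_\rho-U^i_\rho|\le C\rho\,\delta_\rho .
\end{equation}
Define the linearized speaker estimates and their difference,
\[
h^X=(nF_\rho)^{-1}\nabla\Lambda^X(\theta_0),\qquad h^Y=(mF_\rho)^{-1}\nabla\Lambda^Y(\theta_0),\qquad D=h^X-h^Y .
\]
Define also the noise terms
\begin{equation}
\label{eq:noise}
dM=\sum_i\dot a(\rho,\hat U^i)^\top dW^i,\qquad\Xi(\rho,\rho')=\int_\rho^{\rho'}Q_s(nF_s)^{-1}dM_s-\int_\rho^{\rho'}Q_s\,dh^Y_s .
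\end{equation}
The last integral is defined pathwise by integration by parts, so it is $\mathcal G_0$-measurable.

\begin{lemma}
\label{lm:good}
Write $\Lambda^X=-n\psi_\rho+R^X$ and $\Lambda^Y=-m\psi_\rho+R^Y$. With high probability, $\max_i\sup_\rho|\hat U^i_\rho|\le\ell$ and, for all $\rho_1\le\rho\le\rho'\le\Gamma$,
\begin{gather}
\sup_\Theta\big(|\nabla R^X|+\|\nabla^2R^X\|\big)\le\ell\tau e_\rho,\qquad\sup_\Theta\big(|\nabla R^Y|+\|\nabla^2R^Y\|\big)\le\ell\sqrt\tau,\label{eq:R}\\
\frac1n\sum_i\dot a^\top\dot a(\rho,\hat U^i_\rho)=J_\rho+O(\ell e_\rho),\label{eq:J}\\
|\Xi(\rho,\rho')|\le\ell\max_{\rho\le s\le\rho'}s^q(ns)^{-1/2}.\label{eq:Xi}
\end{gather}
In particular, $|h^X|\le\ell e_\rho$ and $|h^Y|\le\ell\tau^{-1/2}$.
\end{lemma}

\begin{proof}
With high probability $\max_i\sup_{\rho\le\Gamma}|W^i_\rho|\le\log n$. Then all $\hat U^i$ and $U^i$ are bounded by $\ell$.

Let $\tilde R$ be $R^X$ with $U^i$ in place of $\hat U^i$. By (\ref{eq:ito}), each $\theta$-derivative of $\tilde R$ is the sum of two terms. One is a martingale with variance $O(n\rho)$. The other is the time integral of a centred i.i.d.\ sum with variance $O(n)$. So the supremum of this derivative over times up to $\rho$ has second moment at most $C(n\rho+n\rho^2)\le C\tau$.

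Sobolev's inequality $\sup_\Theta|f|^2\le C\sum_{|j|\le k}\int_\Theta|\partial^jf|^2$ gives the same bound with the supremum over $\theta$ included. Apply Chebyshev's inequality at level $\sqrt\tau\log n$ on each of the $O(\log n)$ dyadic intervals covering $[\rho_1,\Gamma]$. This bounds the first two derivatives of $\tilde R$ by $\ell\sqrt\tau$ with high probability, and the same argument applies to $R^Y$. By (\ref{eq:coupling}), replacing $U^i$ by $\hat U^i$ changes these derivatives by at most $\ell n\rho\delta_\rho$. This proves (\ref{eq:R}) and the bounds on $h^X$ and $h^Y$.

By It\^o's formula, $\sum_i\dot a^\top\dot a(\rho,U^i)-nJ_\rho$ is also a martingale plus the time integral of a centred i.i.d.\ sum. Its supremum has second moment $O(n)$. With (\ref{eq:coupling}) this gives (\ref{eq:J}).

Finally, $\E\sum_i\|\dot a(s,\hat U^i_s)\|^2\le Cn$. By Doob's inequality, the maximal increment of $\int Q_s(nF_s)^{-1}dM_s$ on $[\rho,2\rho]$ has second moment at most $C\rho^{2q}/\tau$. Use Chebyshev's inequality again and sum over dyadic intervals. The second integral in (\ref{eq:noise}) is bounded using $|h^Y_s|\le\ell(ns)^{-1/2}$ and $\|Q_s'\|\le Cs^{q-1}$. This proves (\ref{eq:Xi}).
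\end{proof}

\section{The high-noise phase}
\label{app:high}

\begin{lemma}
\label{lm:high}
In both cases of Theorem \ref{th:main} there is $c\in(0,1/2)$ such that $\delta_{\rho_1}\le T^{-c}$ with high probability.
\end{lemma}

\begin{proof}
Consider the \emph{Gaussian system}. It is the same sampler for the model in which $Z=\mu(\theta)$ is deterministic given $\theta$. All its frames have a common drift $\tilde b$. In time $\tau$, the sums $\sum_i\hat U^i$ and $\sum_jV^j$ satisfy a closed SDE that depends on $n$ only through $m/n$. We first show that, for some $c_0\in(0,1/4]$,
\begin{equation}
\label{eq:gauss}
\E|\tilde b-\mu(\theta_0)|\le C\tau^{-c_0}\qquad(1\le\tau\le T).
\end{equation}

\emph{Step 1: case (b).} Here the weight is $1$. The pair $(\sum_i\hat U^i,\sqrt{n/m}\sum_jV^j)$ follows (\ref{eq:sampler}) for $(X,Y)=(\mu(\theta),\sqrt{m/n}\,\mu(\theta))$, with $x^*=\tilde b$. Theorem \ref{th:general}\textit{(i)} applies with $L=\sqrt{n/m}<1$. Its condition on small balls holds by (A1), because $\mu$ is Lipschitz. This gives (\ref{eq:gauss}) with $c_0=\lambda/4$.

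\emph{Step 2: case (a).} Translate so that $\mu(\theta_0)=0$. Let $\nu$ be the law of $\mu(\theta)$, and let $\mathcal P$ be the projection onto the convex set $\mu(\Theta)$. For $t\ge1$, let $\nu_{t,x}\propto e^{-t|z-x|^2/2}\nu(dz)$ and $r=|x-\mathcal Px|\le|x|$. Non-negativity of $\KL(\nu_{t,x}\|\nu)$ and restriction to the ball of radius $1/t$ around $\mathcal Px$ give
\[
\frac t2\int|z-x|^2d\nu_{t,x}\le-\log\int e^{-t|z-x|^2/2}d\nu\le\frac t2\Big(r+\frac1t\Big)^2+k\log t+C .
\]
By convexity, $|z-x|^2\ge r^2+|z-\mathcal Px|^2$ on $\mu(\Theta)$. Hence $\int|z-\mathcal Px|^2d\nu_{t,x}\le C(1+|x|)t^{-1/2}$.

Put $\bar x=\sum_i\hat U^i/\tau$ and $\bar y=\sum_jV^j/(m\rho)$. The two posteriors of $\mu(\theta)$ are $\nu_{\tau,\bar x}$ and $\nu_{\tau/(1-p),\,(1-p)\bar x+p\bar y}$. Since $\E|\bar y|^2\le C/\tau$, we obtain
\[
\tilde b=w\mathcal P((1-p)\bar x)-(w-1)\mathcal P\bar x+\epsilon,\qquad\E|\epsilon|^2\le C\tau^{-1/2}.
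\]
The projection is monotone and non-expansive, and it fixes $0$. So $t\mapsto\langle x,\mathcal P(tx)\rangle$ is non-decreasing and at most $t|x|^2$. As $w\ge1$, it follows that $\langle\bar x,\tilde b-\epsilon\rangle\le(1-p)|\bar x|^2$.

We have $\tau\,d\bar x=(\tilde b-\bar x)d\tau+d\bar W_\tau$ for a Wiener process $\bar W$. Therefore
\[
\tau\frac d{d\tau}\E|\bar x|^2\le-2p\,\E|\bar x|^2+2\E\big[|\bar x||\epsilon|\big]+\frac d\tau\le-p\,\E|\bar x|^2+C\tau^{-1/2}.
\]
Thus $\E|\bar x|^2\le C\tau^{-p/2}$. Since $|\tilde b|\le2w|\bar x|+|\epsilon|$, (\ref{eq:gauss}) holds with $c_0=p/4$.

\emph{Step 3: comparison.} Let $\Sigma_\theta$ be the covariance of $Z$. Because $Z$ is bounded, uniformly in $\theta$ and $\rho\le1$,
\[
\varphi_\theta(\rho,u)=\langle u,\mu(\theta)\rangle-\frac\rho2|\mu(\theta)|^2+\frac12\langle\Sigma_\theta,uu^\top-\rho\ide\rangle+O\big((|u|+\sqrt\rho)^3\big),
\]
and $|a_\theta(\rho,u)-\mu(\theta)|\le C(|u|+\rho)$. The first two terms of the expansion are the log-likelihood of the Gaussian model.

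Let $\Delta_\rho$ be the supremum over $\theta$ of the difference between the log-likelihoods of the two models, evaluated on the same paths and summed over the two utterances. In the Gaussian system each frame is an independent Wiener process plus a term of size $O(\rho)$. So for $\rho\le\rho_1$,
\[
(\E\Delta_\rho^2)^{1/2}\le C(\sqrt n\,\rho+n\rho^{3/2})\le CT^{3/2}n^{-1/2}.
\]
Corresponding posteriors of the two models are within $C\Delta_\rho$ in total variation. Hence the drifts of a frame with state $u$ differ by at most $C(|u|+\rho+\Delta_\rho)$. This also holds for reference frames, whose drifts in their own filtration are $a_0$ and $\mu(\theta_0)$.

By Girsanov's theorem, the Kullback--Leibler divergence of the Gaussian system from the true one on $[0,\rho_1]$ is at most $Cn\rho_1(\rho_1+T^3/n)\le CT^4/n\to0$. It is therefore enough to bound the path functional $\delta_{\rho_1}$ under the Gaussian system. There
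\[
\max_i|b^i-a_0(\rho,\hat U^i)|\le|\tilde b-\mu(\theta_0)|+C\big(\max_i|\hat U^i|+\rho+\Delta_\rho\big).
\]
By (\ref{eq:gauss}) and $\kappa\le1/6$,
\[
\E\delta_{\rho_1}\le C\big(T^{-c_0}+\sqrt{\rho_1\log n}+T^{3/2}n^{-1/2}\big)\le CT^{-c_0}.
\]
Markov's inequality finishes the proof with $c=c_0/2$.
\end{proof}

\section{Linearization of the sampler}
\label{app:linear}

\begin{lemma}
\label{lm:linear}
On the event of Lemma \ref{lm:good}, suppose that $e_s\le T^{-c/2}$ for all $s\in[\rho,\rho']\subset[\rho_1,\Gamma]$. Then on this interval
\begin{equation}
\label{eq:drift}
\max_i|b^i-a_0(s,\hat U^i)|\le\ell\big(|D|+(ns)^{-1/2}+e_s^2\big),
\end{equation}
and
\begin{equation}
\label{eq:linear}
Q_{\rho'}D_{\rho'}=Q_\rho D_\rho+\Xi(\rho,\rho')+O\Big(\ell\int_\rho^{\rho'}s^{q-1}e_s^2\,ds\Big).
\end{equation}
If $\rho'=\Gamma$, then also $\hat\theta(\hat X)-\hat\theta(Y)=D_\Gamma+O(\ell e_\Gamma^2)$.
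\end{lemma}

\begin{proof}
Fix a time in the interval, call it $\rho$, and write $e=e_\rho$. Note that $\tau e^2\ge1$. Let $(\Lambda,n_*)$ be one of $(\Lambda^X,n)$, $(\Lambda^Y,m)$ and $(\Lambda^X+\Lambda^Y,n+m)$, and let $\pi\propto e^\Lambda\Pi$. Lemma \ref{lm:regular}, (\ref{eq:R}) and convexity of $\Theta$ give
\begin{gather}
-C\tau|h|^2-\ell\tau e|h|\le\Lambda(\theta)\le-c'\tau|h|^2+\ell\tau e|h|,\label{eq:two}\\
\nabla\Lambda(\theta)=\nabla\Lambda(\theta_0)-n_*F_\rho h+O(\ell\tau e|h|+\tau|h|^2).\label{eq:grad}
\end{gather}

On the ball $|h|\le\tau^{-1/2}$, which lies in $\Theta$, we have $\Lambda\ge-\ell\tau e^2$. Let $\ell_1$ be a sufficiently large power of $\log n$. Outside the ball $|h|\le\ell_1e$, (\ref{eq:two}) bounds the density of $\pi$ by
\[
C\tau^{k/2}\exp\big(\ell\tau e^2-c'\ell_1^2\tau e^2/2\big)\le n^{-3}.
\]
This ball lies in the interior of $\Theta$, because $e\le T^{-c/2}$. Hence $\int|h|^2d\pi\le\ell e^2$.

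Apply the divergence theorem to the density of $\pi$. The boundary term is $O(n^{-3})$ and the log-density of $\Pi$ is Lipschitz, so $\int\nabla\Lambda\,d\pi=O(1)$. Integrating (\ref{eq:grad}) gives
\begin{equation}
\label{eq:mean}
\int h\,d\pi=(n_*F_\rho)^{-1}\nabla\Lambda(\theta_0)+O(\ell e^2).
\end{equation}
A maximizer of $\Lambda$ has $\Lambda\ge0$, so by (\ref{eq:two}) it lies in the same ball, and $\nabla\Lambda$ vanishes there. By (\ref{eq:grad}), its displacement from $\theta_0$ also equals the right-hand side of (\ref{eq:mean}). This proves the last claim of the lemma.

By (\ref{eq:mean}), the means of $h$ under $\pi^0$ and $\pi^1$ are $h^X$ and $h^X-pD$, up to $O(\ell e^2)$. Expanding $a_\theta$ around $\theta_0$ in (\ref{eq:frames}) yields, uniformly in $i$,
\[
b^i-a_0(\rho,\hat U^i)=\dot a(\rho,\hat U^i)(h^X-qD)+O(\ell e^2).
\]
Since $h^X=D+h^Y$, this proves (\ref{eq:drift}). Insert the expansion into (\ref{eq:ito}), and use (\ref{eq:J}) and $|h^X|+|D|\le\ell e$:
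\[
d\,\nabla\Lambda^X(\theta_0)=n\big(J_\rho(h^X-qD)+O(\ell e^2)\big)d\rho+dM .
\]
As $F_\rho'=J_\rho$, it follows that
\[
dh^X=-qF_\rho^{-1}J_\rho D\,d\rho+(nF_\rho)^{-1}dM+O(\ell e^2/\rho)\,d\rho .
\]
In $d(Q_\rho D_\rho)$ the first term cancels against $Q_\rho'D\,d\rho$, which gives (\ref{eq:linear}).
\end{proof}

\section{Proof of Theorem \ref{th:main}}
\label{app:main}

All pathwise bounds below are made on the intersection of the events of Lemmas \ref{lm:good} and \ref{lm:high}.

\paragraph{Step 1: the sampler stays near the true speaker.}
Put
\[
E_\rho=T^{-c}(T/\tau)^{\min(q,1/2)}.
\]
On $[\rho_1,\Gamma]$ we have $\tau^{-1/2}\le E_\rho\le T^{-c}$, and $\rho^qE_\rho$ is non-decreasing. Let $\varsigma$ be the first $\rho\ge\rho_1$ with $\delta_\rho\ge T^{c/4}E_\rho$, or $\Gamma$ if there is none. On $[\rho_1,\varsigma]$ we have $e_\rho\le2T^{c/4}E_\rho$. So Lemma \ref{lm:linear} applies there, and $e_\rho^2\le E_\rho$.

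Since $|D_{\rho_1}|\le\ell T^{-c}$, (\ref{eq:linear}) and (\ref{eq:Xi}) give $|Q_\rho D_\rho|\le\ell\rho^qE_\rho$. Hence $|D_\rho|\le\ell E_\rho$. By (\ref{eq:drift}),
\[
\delta_\rho\le\frac{\rho_1}\rho T^{-c}+\frac\ell\rho\int_{\rho_1}^\rho E_s\,ds\le\ell E_\rho .
\]
For large $n$ this is less than $T^{c/4}E_\rho$. By continuity $\varsigma=\Gamma$, and therefore
\begin{equation}
\label{eq:envelope}
e_\rho\le\ell E_\rho\qquad(\rho_1\le\rho\le\Gamma).
\end{equation}
In particular, Lemma \ref{lm:linear} holds on all of $[\rho_1,\Gamma]$.

\paragraph{Step 2: the martingale term.}
Fix $v\in\R^k$ and consider
\[
\xi_n(\rho)=\sqrt n\int_\rho^\Gamma v^\top Q_s(nF_s)^{-1}dM_s .
\]
By (\ref{eq:J}) and (\ref{eq:envelope}), its quadratic variation is
\[
\int_\rho^\Gamma v^\top\Omega_sv\,ds+O\Big(\ell T^{-c}\int_\rho^\Gamma s^{2q-2}ds\Big).
\]
The error tends to zero if $\rho>0$ is fixed, and also if $q>1/2$ and $\rho=\rho_1$. By the Dambis--Dubins--Schwarz theorem \citep[Chapter V]{RY}, $\xi_n(\rho)$ is a Wiener process independent of $\mathcal G_\rho$, evaluated at this quadratic variation. In both situations the quadratic variation converges in probability to a constant. So $\xi_n(\rho)$ differs by $o_P(1)$ from a centred normal variable that has this constant as its variance and is independent of $\mathcal G_\rho$.

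\paragraph{Step 3: proof of (i).}
Let $q>1/2$ and $(1-\kappa)\min(q,1)>1/2$. By (\ref{eq:envelope}), $e_s^2\le\ell T/(ns)$. Apply (\ref{eq:linear}) on $[\rho_1,\Gamma]$. The initial term, the remainder and the error $\ell e_\Gamma^2$ of the maximum likelihood estimates are all at most $\ell(T/n)^{\min(q,1)}=o(n^{-1/2})$. Thus
\[
\hat\theta(\hat X)-\hat\theta(Y)=\Xi(\rho_1,\Gamma)+o_P(n^{-1/2}).
\]
Since $Q_\rho F_\rho^{-1}Q_\rho^\top=O(\rho^{2q-1})$, (\ref{eq:universal}) gives
\[
\Sigma:=\int_0^\Gamma\Omega_s\,ds=\frac{F^{-1}}{2q-1}.
\]

The process $h^Y$ is the average of the $m$ i.i.d.\ centred processes $F_\rho^{-1}\dot\varphi(\rho,V^j_\rho)$. By the martingale property of $\dot\varphi$, each has covariance $F_{\max(\rho,\rho')}^{-1}$ between times $\rho$ and $\rho'$. So each has orthogonal increments, with covariance $F_\rho^{-1}J_\rho F_\rho^{-1}d\rho$. Consequently $\int_{\rho_1}^\Gamma Q_s\,dh^Y_s$ is an average of $m$ i.i.d.\ centred vectors. As $\rho_1\to0$, these converge in $L_2$ to vectors with covariance $\Sigma$. The central limit theorem gives
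\[
\sqrt m\int_{\rho_1}^\Gamma Q_s\,dh^Y_s\Rightarrow\N(0,\Sigma).
\]
This term is $\mathcal G_0$-measurable. By Step 2 and the Cram\'er--Wold device, $\sqrt n\,\Xi(\rho_1,\Gamma)\Rightarrow\N(0,(1+n/m)\Sigma)$, which is (\ref{eq:clt}).

\paragraph{Step 4: proof of (ii).}
Let $q\le1/2$. We are in case (a), so $\kappa$ can be taken as small as we wish. By (\ref{eq:envelope}),
\[
|\hat\theta(\hat X)-\hat\theta(Y)|\le\ell e_\Gamma\le\ell(T/n)^q\le n^{-q+\kappa},
\]
which is the upper bound.

For the lower bound, fix $R>0$ and let $\mathcal A$ be the event $\sqrt n\,|\hat\theta(\hat X)-\hat\theta(Y)|\le R$. We show that on $\mathcal A$ the bound (\ref{eq:envelope}) improves itself. Suppose that
\begin{equation}
\label{eq:induction}
e_\rho\le T^j\tau^{-\beta'}\qquad(\rho_1\le\rho\le\Gamma)
\end{equation}
for some $j\ge1$ and $q\le\beta'\le1/2$. By (\ref{eq:envelope}) this holds with $j=1$ and $\beta'=q$.

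Put $\beta''=\min(2\beta',1/2)$. Then $e_s^2\le T^{2j}(ns)^{-\beta''}$, and $s^q(ns)^{-\beta''}$ is non-increasing in $s$. On $\mathcal A$ we have $|D_\Gamma|\le Rn^{-1/2}+\ell e_\Gamma^2$. Solving (\ref{eq:linear}) on $[\rho,\Gamma]$ for $D_\rho$ and using (\ref{eq:Xi}), we get
\[
|D_\rho|\le\ell T^{2j}\tau^{-\beta''}.
\]
By (\ref{eq:drift}), $\delta_\rho\le T/\tau+\ell T^{2j}\tau^{-\beta''}$. So (\ref{eq:induction}) holds with $(2j+1,\beta'')$ in place of $(j,\beta')$. After finitely many repetitions we reach $e_\rho\le T^{j_*}\tau^{-1/2}$, where $j_*$ depends only on $q$. Choose $\kappa<1/(4j_*)$.

Now fix $\rho\in(0,\Gamma)$ and a unit vector $v$, and apply (\ref{eq:linear}) on $[\rho,\Gamma]$. On $\mathcal A$ its remainder and the error $\ell e_\Gamma^2$ are at most $\ell T^{2j_*}/n=o(n^{-1/2})$. Hence on $\mathcal A$, for large $n$,
\[
|\zeta_n+\xi_n(\rho)|\le R+1,\qquad\text{where}\quad\zeta_n=\sqrt n\,v^\top\Big(Q_\rho D_\rho-\int_\rho^\Gamma Q_s\,dh^Y_s\Big)
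\]
is $\mathcal G_\rho$-measurable. By Step 2 and the bound on the normal density,
\[
\limsup_{n\to\infty}\Pr(\mathcal A)\le C(R+1)\Big(\int_\rho^\Gamma v^\top\Omega_sv\,ds\Big)^{-1/2}.
\]
By Lemma \ref{lm:regular}, the integral diverges as $\rho\to0$, because $q\le1/2$. So $\Pr(\mathcal A)\to0$ for every $R$. \qed

\end{document}
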